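# Minimax adaptation over all solid smoothness classes using conditionally Gaussian tensor-product spline priors of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a prior on tensor-product splines of fixed order, with conditionally Gaussian B-spline coefficients, that does not depend on the sample size. In density estimation, regression and classification we bound its posterior risk at an individual function by the averaged minimax risks of the smallest solid class containing that function. The posterior is therefore rate-minimax simultaneously over all solid classes that satisfy a boundedness condition and have a regularly varying, nonparametric minimax risk. In particular, it attains the exact minimax rates over isotropic, anisotropic and mixed smoothness Besov balls. No logarithmic factor is lost, and the smoothness is not limited by the order of the splines.

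**AMS subject classifications:** Primary 62C10; secondary 62G20, 62C20.

**Keywords and phrases:** Posterior contraction rate, tensor-product splines, adaptation, oracle inequality, dominating mixed smoothness.

## 1. Introduction

A function of several variables can be regular in many ways. Its smoothness may depend on direction or on location, it may have mixed derivatives of high order, or its variables may interact only in small groups. Each possibility has its own optimal rate of estimation. Since one rarely knows which of them applies, it is natural to look for a prior that adapts to the type of regularity as well as to its degree.

De Jonge and Van Zanten [11] studied priors on functions on $[0,1]^d$ of the form

$$W=\sum_j Z_jB_j^M. \tag{1.1}$$

Here the $B_j^m$ are tensor-product B-splines of a fixed order $q_0$ on the grid of width $1/m$, the $Z_j$ are independent standard normal variables, and

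$$C_1e^{-D_1m^d\log^tm}\le \mathbb P(M=m)\le C_2e^{-D_2m^d\log^tm} \tag{1.2}$$

for positive constants $C_i,D_i$ and some $t\ge0$. Their Theorem 4.2 verifies prior mass, remaining mass and entropy conditions for a truth in $C^r([0,1]^d)$, with $r\le q_0$ an integer. The resulting contraction rate is $(n/\log^{1\vee t}n)^{-r/(d+2r)}(\log n)^{(1-t)_+/2}$.

Later work on spline priors covers random knots (Belitser and Serra [5]) and anisotropic Hölder classes (Shen and Ghosal [25]; Lim, Pyeon and Jeong [22]). These rates also contain logarithmic losses, as do those for anisotropic Gaussian processes [6] and heavy-tailed series [1, 2].

Exact adaptive rates are known for narrower scales of classes, see [20, 17] and, in white noise, [19]. The closest result to ours is that of Gao and Zhou [16], whose block prior is independent of $n$ and rate-exact over univariate Sobolev balls. In density estimation and regression they need smoothness above $1/2$ and a known bound on the truth; the bound was removed for regression in [26]. Norets and Petterson [23] recently obtained exact rates for multivariate conditional densities, using an $n$-dependent prior and ellipsoids with known relative smoothness of the coordinates. The oracle results of Rousseau and Szabó [24] compare a hierarchical posterior with the best member of a given family of priors.

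We keep the form (1.1) and the order $q_0$, but give the $Z_j$ a random covariance and $M$ a polynomial tail. This improves on these results in three directions.

First, no scale of classes has to be chosen. Call a class *solid* if it is stable under shrinking the coefficients in a tensor-product spline basis, changing their signs, and permuting them within resolution levels. For every solid class $\mathcal F$ that is bounded in the sense of Section 2.3, with minimax risks $\mathcal M_t(\mathcal F)$, Theorem 4.2 gives

$$\sup_{w_0\in\mathcal F}\ (\text{posterior risk at } w_0)\le \frac Cn\Big(\log n+\sum_{t=1}^n\mathcal M_t(\mathcal F)\Big).$$

The constant does not depend on the shape of $\mathcal F$. At the usual nonparametric rates the right side is of the order $\mathcal M_n(\mathcal F)$, so optimality follows without computing the minimax rate.

Second, we obtain exact rates, including the power of the logarithm, over a family of Besov balls that contains the anisotropic and the mixed smoothness scales (Theorem 4.3). For $C^r([0,1]^d)$ the rate is $n^{-r/(d+2r)}$, for any design.

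Third, the restriction $r\le q_0$ disappears. Piecewise multilinear sample paths suffice for every smoothness level, because the higher regularity is carried by the covariance of the coefficients.

Several ingredients are borrowed. The level-wise complexity penalty comes from Birgé and Massart [7], and its use in a prior from Castillo and Van der Vaart [8]. Donoho [13] compared ideal and minimax risks over solid orthosymmetric sets, up to a logarithm. Akakpo [3] used hyperbolic wavelet selection for frequentist adaptation to mixed smoothness; see [15] for the underlying approximation theory. Our tests use bounded transforms of likelihood ratios, as in [4], together with offset Rademacher processes [21] and random sampling in the manner of Clarkson and Shor [10]. The passage from exponential moments to posterior risk follows the ideas of Zhang [27]. We do not treat computation, or the diffusion models mentioned in [11].

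Section 2 collects the facts about splines and smoothness that we need. Section 3 defines the prior and bounds its small ball probabilities. The contraction results are stated and proved in Section 4.

## 2. Preliminaries on splines and smoothness

We write $\lesssim$ for inequality up to a constant. Constants may depend on $d$, the spline orders, the bound $L$ and the parameters of a Besov ball, but never on $n$ or on the individual function.

### 2.1. Tensor-product B-splines

For $q\ge2$, let $S_m^q$ be the space of splines of order $q$ on $[0,1]$ with simple knots at the multiples of $1/m$. Fix $q_0\ge2$ and let $B_j^m$ be the B-splines of the $d$-fold tensor product of $S_m^{q_0}$. They are nonnegative, sum to one, and are supported in cubes of side $q_0/m$. Choose a point $x_j^m$ in the support of each, and put $I_mf=\sum_jf(x_j^m)B_j^m$. Then

$$\|I_mf-f\|_\infty\le q_0\sqrt d\,\mathrm{Lip}(f)/m. \tag{2.1}$$

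### 2.2. Orthonormal splines

Let $q\ge2$. Start from an orthonormal basis $\psi_{0,1},\dots,\psi_{0,q}$ of the polynomials of degree less than $q$. Insert the knots $1/2,1/4,3/4,1/8,\dots$ one at a time, each time adding a normalized spline orthogonal to its predecessors. Write $\psi_{l,j}$ for the function belonging to the knot $(2j-1)2^{-l}$.

This gives an orthonormal basis of $L_2[0,1]$, whose functions of level $l\ge1$ span the orthogonal complement of $S^q_{2^{l-1}}$ in $S^q_{2^l}$. By the exponential estimates of Ciesielski [9], there are $C,c>0$ depending only on $q$ such that

$$|\psi_{l,j}(x)|\le C2^{l/2}e^{-c|2^lx-2j|}.$$

For a level $k\in\mathbb N_0^d$ put $|k|=\sum k_i$. Let $\psi_{k,1},\dots,\psi_{k,J_k}$ be the tensor products of univariate functions of levels $k_1,\dots,k_d$. Then $2^{|k|-d}\le J_k\le q^d2^{|k|}$, and

$$\Big\|\sum_j|\psi_{k,j}|\Big\|_\infty\lesssim2^{|k|/2},\qquad \|\psi_{k,j}\|_1\lesssim2^{-|k|/2}. \tag{2.2}$$

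Write $\theta_{k,j}(f)=\int f\psi_{k,j}$ and $\Delta_kf=\sum_j\theta_{k,j}(f)\psi_{k,j}$. By (2.2) and interpolation between $p=1$ and $p=\infty$, the $\Delta_k$ are uniformly bounded on $L_p$, and

$$\|(\theta_{k,j}(f))_j\|_{\ell_p}\lesssim2^{|k|(1/p-1/2)}\|\Delta_kf\|_p. \tag{2.3}$$

Markov's inequality for polynomials gives, on every cell of the grid of level $k$ and for every multi-index $\beta$,

$$|D^\beta\Delta_kf|\lesssim2^{\langle\beta,k\rangle+|k|/2}\max_j|\theta_{k,j}(f)|. \tag{2.4}$$

### 2.3. Solid classes

Let $\theta_{k,(1)}(f)\ge\dots\ge\theta_{k,(J_k)}(f)$ be the ordered absolute values of the coefficients of level $k$. We write $g\preceq f$ if $\theta_{k,(i)}(g)\le\theta_{k,(i)}(f)$ for all $k$ and $i$. A class $\mathcal F$ is *solid* if $f\in\mathcal F$ and $g\preceq f$ imply $g\in\mathcal F$.

For example, one may measure each level in its own $\ell_p$, Lorentz or Orlicz norm, and impose any monotone constraint on the resulting array. One may also prescribe which levels are allowed, or how many nonzero coefficients each may have. Arbitrary unions and intersections of solid classes are solid.

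We measure the size and the complexity of $f$ by

$$\|f\|_*=\sum_k2^{|k|/2}\theta_{k,(1)}(f),\qquad R_t(f)=\sum_k\sum_{i=1}^{J_k}\min\Big\{\theta_{k,(i)}^2(f),\frac{\log(eJ_k/i)}t\Big\}.$$

By (2.2), $\|f\|_\infty\lesssim\|f\|_*$. A class is called bounded if $\|\cdot\|_*$ is bounded on it. All these notions refer to an order $q$, which the prior will not need to know.

### 2.4. Besov balls and their approximation properties

Fix $\ell\in\mathbb N$, and let $\nabla^\ell_{s,i}$ be the $\ell$th difference with step $s$ in the $i$th variable. Define

$$\omega_k(f)_p=\sup_{0<s_i\le2^{-k_i}}\Big\|\prod_{i:k_i>0}\nabla^\ell_{s_i,i}f\Big\|_p,$$

where the norm is taken over the set on which the difference is defined. In particular $\omega_0(f)_p=\|f\|_p$. For $p=\infty$ we require $f$ to be continuous.

For a finite set $A\subset[0,\infty)^d$ let $\sigma(x)=\max_{\alpha\in A}\langle\alpha,x\rangle$. For $p,\vartheta\in[1,\infty]$ let

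$$\mathcal B^A_{p,\vartheta}(L)=\big\{f:\|(2^{\sigma(k)}\omega_k(f)_p)_k\|_{\ell_\vartheta}\le L\big\}.$$

Let $\rho$ be the minimum of $\sigma$ over the simplex $\{x\ge0:\sum x_i=1\}$, let $F$ be the polytope of minimizers, and let $\nu=\dim F$. We always assume $\rho>0$, and set

$$\gamma=\frac1{2\rho+1},\qquad \zeta=\nu\Big(1-\frac{2\gamma}\vartheta\Big)_+,\qquad\delta(k)=\sigma(k)-\rho|k|\ge0.$$

The two principal cases are the following.

- If $A=\{r_1e_1,\dots,r_de_d\}$, with $e_i$ the unit vectors, and $\vartheta=\infty$, we get anisotropic Nikolskii–Besov balls. Here $\rho=(\sum1/r_i)^{-1}$ and $\nu=0$. Balls of $C^r([0,1]^d)$ are contained in balls of this type with $p=\infty$ and $r_i=\ell=r$.
- If $A=\{(r_1,\dots,r_d)\}$, we get Besov balls of dominating mixed smoothness. Here $\rho=\min r_i$, and $\nu+1$ is the multiplicity of this minimum.

**Lemma 2.1.** *If $q\ge\ell$, then $\|\Delta_kf\|_p\lesssim\omega_k(f)_p$.*

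*Proof.* Let first $d=1$ and $l\ge1$. The $L_p$-distance from $f$ to $S^q_{2^{l-1}}$ is at most a multiple of $\sup_{s\le2^{-l}}\|\nabla_s^\ell f\|_p$. For $p<\infty$, the $p$th power of this supremum is equivalent to the corresponding average over $s$. For these two facts see [12, Chapter 7, §7 and Chapter 6, §5]. Since $\Delta_l$ is bounded and annihilates $S^q_{2^{l-1}}$,

$$\|\Delta_lf\|_p^p\lesssim2^l\int_0^{2^{-l}}\|\nabla_s^\ell f\|_p^p\,ds.$$

For general $d$, operators acting on different variables commute. Apply this bound and Fubini's theorem in each variable with $k_i>0$, and the boundedness of $\Delta_0$ in the others. For $p=\infty$, use suprema instead of integrals. □

**Lemma 2.2.** *For each $c>0$ we have $\sum_{|k|=m}2^{-c\delta(k)}\lesssim(m+1)^\nu$. For $m\geq1$, at least a positive multiple of $m^\nu$ levels satisfy $|k|=m$ and $\delta(k)\lesssim1$.*

*Proof.* By Hoffman's bound [18], the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\mathrm{dist}(k,mF)\lesssim\delta(k)$ if $|k|=m$. The set $mF$ is covered by $O((m+1)^\nu)$ unit balls. So $O((m+1)^\nu(y+1)^d)$ of these levels have $\delta(k)\le y$, and summation over $y$ gives the first claim.

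Every point of $mF$ can be rounded to a level with $|k|=m$ by moving each coordinate at most 1. The function $\delta$ is Lipschitz and vanishes on $mF$. A cover of $mF$ by cubes of side 2 needs at least a multiple of $m^\nu$ cubes, which gives the second claim. □

**Lemma 2.3.** *Let $q\ge\ell$ and $f\in\mathcal B^A_{p,\vartheta}(L)$. If $\rho>1/p-1/2$, then $R_t(f)\lesssim t^{\gamma-1}\log^\zeta(2t)$ for $t\ge1$. If $\rho>1/p$, then also $\|f\|_*\lesssim1$.*

*Proof.* By (2.3) and Lemma 2.1, $2^{|k|/2}\theta_{k,(1)}\lesssim2^{-(\rho-1/p)|k|}$. This gives the second assertion.

For the first we may replace $p$ by $p\wedge2$, and the assumption then reads $\gamma<p/2$. Write $\omega_k(f)_p=b_k2^{-\sigma(k)}$, so that $\|b\|_{\ell_\vartheta}\le L$. By (2.3) and Lemma 2.1,

$$\theta_{k,(i)}\lesssim(J_k/i)^{1/p}2^{-|k|/2-\sigma(k)}b_k.$$

For $0<g<p/2$ we have $\min(x,y)\le x^gy^{1-g}$ and $\int_0^1x^{-2g/p}\log(e/x)\,dx<\infty$. So a level with $|k|=m$ contributes to $tR_t(f)$ at most a multiple of

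$$2^m(t2^{-m/\gamma})^g(b_k2^{-\delta(k)})^{2g}.$$

If $\vartheta\le2\gamma$, take $g=\gamma$ and sum over $k$ to obtain $tR_t(f)\lesssim t^\gamma$.

If $\vartheta>2\gamma$, use both values $g=\gamma\pm\eta$, with $\eta>0$ so small that they lie in $(0,(p\wedge\vartheta)/2)$. By Hölder's inequality and Lemma 2.2, the levels with $|k|=m$ together contribute at most a multiple of

$$t^\gamma(m+1)^\zeta\min(u_m,1/u_m)^\eta,\qquad u_m=t2^{-m/\gamma}(m+1)^{-2\nu/\vartheta}.$$

Let $m_0\lesssim\log(2t)$ be the first index with $u_m\le1$. Since $u_{m+1}\le u_m/2$, the minimum is at most $2^{1-|m-m_0|}$. Summing over $m$ completes the proof. □

## 3. Conditionally Gaussian random splines

### 3.1. Construction of the process

Given an order $q$ and a finite set $\Gamma_0$ of pairs $(k,j)$, of which $s_k$ have level $k$, put

$$\mathrm{pen}(\Gamma_0)=\sum_{k:s_k>0}s_k\log(eJ_k/s_k).$$

Draw an order $Q$ and a finite set $\Gamma$ according to

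$$\mathbb P(Q=q)=2^{1-q}\quad(q\ge2),\qquad\mathbb P(\Gamma=\Gamma_0\mid Q=q)\propto e^{-2\,\mathrm{pen}(\Gamma_0)}.$$

Independently of these and of each other, let $\tau$ be uniform on $(0,1)$, let the $\xi_{k,j}$ be standard Cauchy, and let $\mathbb P(M=m)\propto m^{-2}$. Using the orthonormal system of order $Q$, define

$$U=\tau\sum_{(k,j)\in\Gamma}\xi_{k,j}\psi_{k,j},\qquad W=I_MU=\sum_jU(x_j^M)B_j^M. \tag{3.1}$$

A Cauchy variable is a centered normal variable with an inverse gamma variance. Given these variances and $(Q,\Gamma,\tau,M)$, the coefficients $Z_j=U(x_j^M)$ are jointly centered Gaussian. Thus $W$ is a conditionally Gaussian spline of order $q_0$ of the form (1.1).

The first lemma shows in particular that the law of $\Gamma$ is well defined, with a normalizing constant between 1 and $C$.

**Lemma 3.1.** *There is a constant $C$, depending only on $d$, such that $\sum_{\Gamma_0}e^{-(5/4)\mathrm{pen}(\Gamma_0)}\le C$ for every $q$.*

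*Proof.* Let $x(s)=s\log(eJ_k/s)$ for $1\le s\le J_k$. Then $\binom{J_k}s\le e^{x(s)}$ and $x(s)\ge\max(s,\log J_k)$. Hence

$$\sum_{s\ge1}\binom{J_k}se^{-5x(s)/4}\le J_k^{-1/8}\sum_{s\ge1}e^{-s/8}\le8\cdot2^{(d-|k|)/8}.$$

The sum in the lemma is therefore at most $\prod_k(1+8\cdot2^{(d-|k|)/8})<\infty$. □

Let $\pi_\lambda$ be the probability that $(Q,\Gamma,M)$ equals $\lambda=(q,\Gamma_0,m)$. On this event $W$ lies in a fixed linear space of dimension at most $D_\lambda=|\Gamma_0|\le\mathrm{pen}(\Gamma_0)$. Lemma 3.1 gives

$$\sum_\lambda\pi_\lambda^{3/4}e^{D_\lambda/4}<\infty. \tag{3.2}$$

### 3.2. Non-centered small ball probabilities

**Lemma 3.2.** *Fix $q\ge2$ and $K\ge1$, and let $n\ge2$. Suppose that $2^{|k|}\le Kn$ and $|\theta_{k,j}|\le K$ for all $(k,j)\in\Gamma_0$. There is an event $E$ on which $Q=q$, $\Gamma=\Gamma_0$, $|\tau\xi_{k,j}-\theta_{k,j}|\le n^{-1/2}$ on $\Gamma_0$, and $\|W-U\|_\infty\lesssim1/n$, such that*

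$$-\log\mathbb P(E)\lesssim\log n+\mathrm{pen}(\Gamma_0)+\sum_{\Gamma_0}\log(1+n\theta_{k,j}^2).$$

*Proof.* Put $\epsilon=n^{-1/2}$. Define $E$ by the first three requirements together with $\tau\in[\epsilon/2,\epsilon]$ and $M=n^3$. For such $\tau$ and $|y-\theta|\le\epsilon$, the density of $\tau\xi_{k,j}$ at $y$ is at least $\epsilon/(6\pi(\epsilon^2+\theta^2))$. So each coefficient falls in its interval with probability at least $1/(3\pi(1+n\theta_{k,j}^2))$. Together with Lemma 3.1 and $|\Gamma_0|\le\mathrm{pen}(\Gamma_0)$, this gives the probability bound.

On $E$ the function $U$ has bounded coefficients and involves $O(\log^dn)$ levels. By (2.4), each level has Lipschitz constant $O(n^{3/2})$. Thus $\mathrm{Lip}(U)\lesssim n^2$, and (2.1) bounds $\|W-U\|_\infty$. □

**Lemma 3.3.** *Fix $q\ge2$ and $L\geq1$. There is a constant $C$ such that, for $\|w_0\|_\infty\le L$ and $n\ge2$, the inequalities*

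$$\|W-w_0\|_2^2\le C(R_n(w_0)+n^{-2}),\qquad\|W-w_0\|_\infty\le C(1+\|w_0\|_*)$$

*hold jointly with probability at least $\exp\{-C(\log n+\sum_{t=1}^nR_t(w_0))\}$.*

*Proof.* Let $\theta=\theta(w_0)$. Let $s_k$ be the largest $s$ with $n\theta_{k,(s)}^2\ge\log(eJ_k/s)$, or zero if there is none. Let $\Gamma_0$ index the $s_k$ largest coefficients of each level. On $\Gamma_0$ we have $n^{-1/2}\le|\theta_{k,j}|\lesssim2^{-|k|/2}$, by (2.2). So $\Gamma_0$ is finite and Lemma 3.2 applies.

The term $(k,i)$ of $nR_n(w_0)$ is at least $\log(eJ_k/s_k)$ if $i\le s_k$, and equals $n\theta^2_{k,(i)}$ otherwise. Therefore

$$\mathrm{pen}(\Gamma_0)+n\sum_{(k,j)\notin\Gamma_0}\theta_{k,j}^2\le nR_n(w_0)\le\sum_{t=1}^nR_t(w_0).$$

It follows that $\|U-w_0\|_2^2\le R_n(w_0)$ on $E$. Also, every coefficient of $U-w_0$ is then at most $|\theta_{k,j}|$ in absolute value, so $\|U-w_0\|_*\le\|w_0\|_*$. Finally, for any real $y$,

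$$\log(1+ny^2)\le\sum_{t=0}^{n-1}\frac{y^2}{1+ty^2}\le y^2+\sum_{t=1}^n\min(y^2,1/t).$$

Hence $\sum\log(1+n\theta_{k,j}^2)\le L^2+\sum_{t=1}^nR_t(w_0)$, and Lemma 3.2 gives the result. □

For Hölder-type balls there is also a bound in the uniform norm. It is the analogue of (4.3) in [11], without the logarithm.

**Lemma 3.4.** *If $\nu=0$, there is a constant $C$ such that, for $w_0\in\mathcal B^A_{\infty,\infty}(L)$ and $n\ge2$,*

$$\mathbb P(\|W-w_0\|_\infty\le Cn^{-\rho/(2\rho+1)})\ge\exp(-Cn^{1/(2\rho+1)}).$$

*Proof.* Take $q=\ell\vee2$ and put $u_k=n2^{-|k|-2\sigma(k)}$. By (2.3) and Lemma 2.1, $n\theta^2_{k,j}(w_0)\lesssim u_k$. Apply Lemma 3.2 with $\Gamma_0$ consisting of all pairs $(k,j)$ with $u_k\ge1$.

Choose $\eta>0$ with $0<\gamma\pm\eta<1$, and let $y_k=2^{|k|}\min(u_k^{\gamma-\eta},u_k^{\gamma+\eta})$. Then $-\log\mathbb P(E)\lesssim\log n+\sum y_k$. On $E$,

$$\|U-w_0\|_\infty\lesssim n^{-1/2}\sum_k2^{|k|/2}(1\wedge u_k)^{1/2}\le n^{-1/2}\sum_ky_k^{1/2}.$$

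For $|k|=m$ and $v_m=n2^{-m/\gamma}$ we have $y_k\le n^\gamma\min(v_m,1/v_m)^\eta2^{-2(\gamma-\eta)\delta(k)}$. Lemma 2.2 now gives $\sum y_k\le(\sum y_k^{1/2})^2\lesssim n^\gamma$. □

## 4. Posterior contraction results

### 4.1. Statistical settings and a general bound

We consider $n$ independent observations in one of three settings.

- **Density estimation.** The observations have density $p_w=e^w/\int e^w$ on $[0,1]^d$.
- **Regression.** We observe $(X_i,Y_i)$, where $Y_i$ given $X_i$ is $N(w(X_i),1)$.
- **Classification.** We observe $(X_i,Y_i)$, where $Y_i$ given $X_i$ is Bernoulli with mean $\Psi(w(X_i))$, and $\Psi$ is the logistic function.

In density estimation $h^2(w,w')=\int(\sqrt{p_w}-\sqrt{p_{w'}})^2$, and $G$ denotes Lebesgue measure. In the other settings $G$ is the average of the laws of the $X_i$, which may be point masses, and $h^2(w,w')=\int(|w-w'|\wedge1)^2dG$. The design is *regular* if the $X_i$ are i.i.d. with a density between $1/L$ and $L$. In density estimation this condition is void.

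The posterior risk and the minimax risk are

$$\mathcal R_n(w_0)=\mathbb E_0\int h^2(w,w_0)\,d\Pi(w\mid\text{data}),\qquad\mathcal M_n(\mathcal F)=\inf_{\hat w}\sup_{w\in\mathcal F}\mathbb E_wh^2(\hat w,w).$$

Randomized estimators are allowed, so $\sup_{\mathcal F}\mathcal R_n\ge\mathcal M_n(\mathcal F)$ for every prior. By Markov's inequality, $\mathcal R_n(w_0)\lesssim\varepsilon_n^2$ implies contraction at the rate $\varepsilon_n$.

Let $K_n(w_0,w)$ be the Kullback–Leibler divergence between the laws of the sample. Then

$$K_n(w_0,w)\lesssim n\int(w-w_0)^2dG. \tag{4.1}$$

The constant is $1/2$ in regression and $1/8$ in classification. In density estimation it depends on uniform bounds for $w$ and $w_0$. Indeed, with $v=w-w_0$, the divergence for one observation is $\log\int e^vp_{w_0}-\int vp_{w_0}\le\int(e^v-1-v)p_{w_0}$.

The following proposition takes the place of the remaining mass and entropy conditions.

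**Proposition 4.1.** *Let $\Pi=\sum_\lambda\pi_\lambda\Pi_\lambda$ be a countable mixture, where $\Pi_\lambda$ is a probability measure on a linear space $V_\lambda\subset C([0,1]^d)$ of dimension at most $D_\lambda$. Suppose that $\Sigma=\sum\pi_\lambda^{1-a}e^{aD_\lambda}<\infty$ for some $a\in(0,1)$. Then in each setting, for any design, any $w_0$ bounded by $L$ and any Borel set $E$,*

$$n\mathcal R_n(w_0)\le C(a,\Sigma,L)\Big(1-\log\Pi(E)+\sup_{w\in E}K_n(w_0,w)\Big).$$

*In regression the same holds with $h^2$ replaced by $n^{-1}\sum(w-w_0)^2(X_i)$.*

This already sharpens the rate for the original prior of [11]. Under (1.2), with $D_m=(m+q_0-1)^d$, we have $\Sigma<\infty$ for small $a$. Inequality (4.3) of [11] states that $\mathbb P(\|W-w_0\|_\infty\le2\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ for large $n$, where $\varepsilon_n$ is a multiple of $(n/\log^{1\vee t}n)^{-r/(d+2r)}$. By (4.1) the posterior contracts at this rate. The factor $(\log n)^{(1-t)_+/2}$ is thus unnecessary in our three settings.

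### 4.2. Adaptation over solid classes

From now on $\Pi$ is the law of the process $W$ in (3.1), except in the proof of Proposition 4.1. Our main result is the following.

**Theorem 4.2.** *Let $q\ge2$ and $L\ge1$ be arbitrary, and consider any of the three settings with a regular design. There is a constant $C=C(d,q_0,q,L)$ with the following properties.*

*(i) If $\|w_0\|_*\le L$ and $n\ge2$, then*

$$\mathcal R_n(w_0)\le\frac Cn\Big(\log n+\sum_{t=1}^nR_t(w_0)\Big).$$

*In regression and classification it suffices that $\|w_0\|_\infty\le L$.*

*(ii) If $\|w_0\|_*\le L$ and $n\ge1$, then*

$$R_n(w_0)\le C\big(\mathcal M_n(\{w:w\preceq w_0\})+1/n\big).$$

*(iii) For every solid class $\mathcal F\subset\{w:\|w\|_*\le L\}$ and $n\ge2$,*

$$\sup_{w_0\in\mathcal F}\mathcal R_n(w_0)\le\frac Cn\Big(\log n+\sum_{t=1}^n\mathcal M_t(\mathcal F)\Big).$$

*In particular, if $\mathcal M_n(\mathcal F)$ is of the order of a regularly varying sequence with index in $(-1,0]$, then $\sup_{\mathcal F}\mathcal R_n\asymp\mathcal M_n(\mathcal F)$.*

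The prior depends on none of $n$, $q$, $L$ and $\mathcal F$. The last assertion covers, for instance, all minimax risks $n^{-\beta}(\log n)^{\beta'}(\log\log n)^{\beta''}$ with $0<\beta<1$. For nearly parametric or irregular minimax risks we claim only the averaged bound.

For the Besov balls of Section 2.4, whose definition involves no basis, the rates are explicit.

**Theorem 4.3.** *Let $\mathcal B=\mathcal B^A_{p,\vartheta}(L)$ and*

$$\varepsilon_n^2=n^{-\frac{2\rho}{2\rho+1}}(\log n)^{\nu\left(1-\frac2{\vartheta(2\rho+1)}\right)_+}.$$

*(i) If the design is regular and $\rho>1/p$, then $\sup_{\mathcal B}\mathcal R_n\lesssim\varepsilon_n^2$. In regression and classification, the same bound holds over $\mathcal B\cap\{\|w\|_\infty\le L\}$ whenever $\rho>1/p-1/2$.*

*(ii) If $p=\vartheta=\infty$ and $\nu=0$, then $\sup_{\mathcal B}\mathcal R_n\lesssim\varepsilon_n^2$ uniformly over all designs.*

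*(iii) Let the design be regular. Suppose either that all coordinates of all $\alpha\in A$ lie in $(0,\ell)$, or that they lie in $[0,\ell]$ with $\nu=0$ and $\vartheta=\infty$. Then $\mathcal M_n(\mathcal B\cap\{\|w\|_\infty\le L\})\gtrsim\varepsilon_n^2$ for large $n$.*

In regression the upper bounds of both theorems hold for the empirical norm as well. Part (ii) gives the rate $n^{-r/(d+2r)}$ on $C^r([0,1]^d)$ for every $r$, even when $q_0=2$. For mixed smoothness $(r,\dots,r)$ with $p=\vartheta=2$, the same posterior contracts at the minimax rate $(n^{-1}\log^{d-1}n)^{r/(2r+1)}$, under the conditions of part (i).

### 4.3. Proof of Proposition 4.1

The functions in $V_\lambda$ are not uniformly bounded, and a direct covering argument would cost a logarithm. We work instead with the clipping function $\phi(u)=\max(-1,\min(u,1))$.

#### 4.3.1. The large coordinates of a vector in a subspace

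Let $V\subset\mathbb R^n$ be a linear space of dimension $D\ge1$. Let $t_1,\dots,t_n$ be independent, with $\mathbb P(t_i\le u)=u^2$ on $[0,1]$. Put $H(v)=\{i:|v_i|>t_i\}$, so that $\mathbb E|H(v)|=\sum\phi(v_i)^2$.

**Lemma 4.4.** *There is a family $\mathcal H$ of subsets of $\{1,\dots,n\}$, depending on the $t_i$, with two properties. Almost surely, every $H(v)$ with $v\in V$ is contained in some $H\in\mathcal H$ with $|H|\le|H(v)|+D$. Moreover, for $0<\beta<1$,*

$$\mathbb E\sum_{H\in\mathcal H}(1-\beta)^{|H|-D}\le(20/\beta)^D.$$

*Proof.* Consider pairs $(B,u)$, where $B$ is a set of $D$ indices such that the restriction $V\to\mathbb R^B$ is bijective, and $u\in\{-1,1\}^B$. Let $z=z^{B,u}\in V$ satisfy $z_i=u_it_i$ on $B$, and let $O^{B,u}=\{i\notin B:|z_i|>t_i\}$. Let $\mathcal H$ consist of the sets $B\cup O^{B,u}$. Almost surely, $|z_i|\ne t_i$ for all pairs and all $i\notin B$.

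Given $v\in V$, consider the polyhedron of all $z\in V$ with $\mathrm{sgn}(v_i)z_i\ge t_i$ on $H(v)$ and $|z_i|\le t_i$ elsewhere. It is nonempty and contains no line, so it has a vertex. This vertex is some $z^{B,u}$, and $O^{B,u}=H(v)\setminus B$. This proves the first property.

Let $N$ be an independent random set that contains each index independently with probability $\beta$. Call $(B,u)$ *isolated* if $B\subset N$ and $|z_i^{B,u}|\le t_i/2$ on $N\setminus B$. The event that $t_i\le1/2$ for all $i\in B$ has probability $4^{-D}$. Given this event, $2z^{B,u}$ has the unconditional law of $z^{B,u}$. Hence

$$\mathbb P((B,u)\text{ is isolated})\ge(\beta/4)^D\,\mathbb E(1-\beta)^{|O^{B,u}|}. \tag{4.2}$$

If an isolated pair exists, then $\max_{i\in N}|z_i|/t_i$ is a norm on $V$, and the vectors of all isolated pairs have norm 1. Two such vectors are at distance at least $1/2$. To see this, look at an index in $B\setminus B'$, or at an index where the signs differ if $B=B'$. Comparing volumes of balls of radii $1/4$ and $5/4$ shows that there are at most $5^D$ isolated pairs. Summing (4.2) over all pairs gives the second property. □

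#### 4.3.2. An exponential inequality

**Lemma 4.5.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs and let $0<b\le1$. For every linear space $V\subset\mathbb R^n$ of dimension at most $D$,*

$$\mathbb E\exp\Big\{\frac b2\sup_{v\in V}\sum_i\big(\epsilon_i\phi(v_i)-b\phi(v_i)^2\big)\Big\}\le(11/b)^{4D}.$$

*Proof.* We may assume that $\dim V=D\ge1$. For a fixed set $H$, define the independent variables

$$X_H=\sup_{v\in V}\sum_{i\notin H}\Big(\epsilon_iv_i-\frac b2v_i^2\Big),\qquad Y_H=\sup_{v\in V}\sum_{i\in H}\epsilon_i\phi(v_i).$$

Outside $H(v)$ we have $\phi(v_i)=v_i$. Write half of the quadratic term as $(b/2)\mathbb E_t|H(v)|$, where $\mathbb E_t$ integrates over the $t_i$. By Lemma 4.4, the supremum in the statement is at most

$$\mathbb E_t\max_{H\in\mathcal H}\Big(X_H+Y_H-\frac b2(|H|-D)\Big). \tag{4.3}$$

We have $X_H=|P\epsilon|^2/(2b)$ for an orthogonal projection $P$ of rank at most $D$. With $Z$ an independent standard normal vector,

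$$\mathbb Ee^{bX_H/2}=\mathbb Ee^{\langle PZ,\epsilon\rangle/\sqrt2}\le\mathbb Ee^{|PZ|^2/4}\le2^{D/2}.$$

Next, $\phi(u)$ is the average of $2\cdot1\{u>y\}-1$ over $y\in[-1,1]$. For fixed $y$, the sets $\{i:v_i>y\}$ form a class of VC dimension at most $D$. By Sauer's lemma they have at most $\sum_{j\le D}\binom{|H|}j$ traces on $H$; see [14, Chapter 4] for both facts. With $s=b^2/16$, this number is at most $s^{-D}e^{s|H|}$. Jensen's inequality and $\cosh(b/2)\le e^{2s}$ give

$$\mathbb Ee^{bY_H/2}\le s^{-D}e^{3s|H|}.$$

Apply Jensen's inequality to (4.3), and bound the maximum by a sum. By Lemma 4.4, the expectation in the statement is at most

$$\Big(\frac{\sqrt2e^{3s}}s\Big)^D\mathbb E_t\sum_{H\in\mathcal H}e^{-s(|H|-D)}\le\Big(\frac{20\sqrt2e^{3s}}{s(1-e^{-s})}\Big)^D\le\Big(\frac{40}{s^2}\Big)^D\le\Big(\frac{11}b\Big)^{4D}.\qquad\square$$

#### 4.3.3. Construction of test statistics

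**Lemma 4.6.** *There are constants $c>0$ and $C\ge1$, depending only on $L$, and statistics $T_w$ such that*

$$\mathbb E_we^{cnh^2(w,w_0)-T_w}\le1,\qquad\mathbb E_0\exp\sup_{w\in V}T_w\le e^{C(D+1)}$$

*for every continuous $w$ and every linear space $V\subset C([0,1]^d)$ of dimension at most $D$. In regression this is also true for the empirical norm.*

*Proof.* Denote the observations by $O_i$, their laws by $P_{w,i}$, and the average of these laws by $P_w$. The index 0 refers to $w_0$. Put $v=w-w_0$. We first choose functions $g_w$ such that $f_w=\phi\circ g_w$ satisfies, for some $\kappa\in(0,1]$,

$$(P_w-P_0)f_w\ge\kappa(P_w+P_0)f_w^2\ge\kappa h^2(w,w_0). \tag{4.4}$$

In density estimation take $g_w=\log(p_w/p_{w_0})$. Then $p_w-p_{w_0}=(p_w+p_{w_0})\tanh(g_w/2)$ and $h^2\le(P_w+P_0)\tanh^2(g_w/2)$. Since $\tanh(1/2)|\phi(u)|\le|\tanh(u/2)|\le|\phi(u)|$, we can take $\kappa=\tanh(1/2)$.

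In regression take $g_w(x,y)=\mathrm{sgn}(y-w_0(x))v(x)$. In classification take $g_w(x,y)=(2y-1)v(x)$. In both cases $(P_w+P_0)f_w^2=2h^2(w,w_0)$. With $\Phi$ the standard normal distribution function, the left side of (4.4) equals, respectively,

$$\int(2\Phi(v)-1)\phi(v)\,dG\qquad\text{and}\qquad2\int(\Psi(w_0+v)-\Psi(w_0))\phi(v)\,dG.$$

So (4.4) holds with $\kappa=\Phi(1)-1/2$ and $\kappa=\Psi'(L+1)$. In all three settings, the $g_w$ with $w\in V$ lie in a linear space of dimension at most $D+2$.

Set $b=\kappa/2$, $\mu=\kappa/16$ and

$$T_w=\mu\sum_i\big(f_w(O_i)-bf_w^2(O_i)-P_{0,i}f_w-bP_{0,i}f_w^2\big).$$

This is continuous in $w$, so the suprema below are measurable. From $e^{-x}\le1-x+x^2$ for $|x|\le1$ and (4.4),

$$\log\mathbb E_we^{-T_w}\le-n\mu(\kappa-b-4\mu)(P_w+P_0)f_w^2\le-\frac{\kappa^2}{64}nh^2(w,w_0).$$

For the second bound, use Jensen's inequality to replace the terms $P_{0,i}$ by evaluations at independent copies $O_i'$. Interchanging $O_i$ and $O_i'$ according to random signs and applying Cauchy–Schwarz gives

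$$\mathbb E_0\exp\sup_{w\in V}T_w\le\mathbb E\exp\Big\{2\mu\sup_{w\in V}\sum_i\big(\epsilon_if_w(O_i)-bf_w^2(O_i)\big)\Big\}.$$

Enlarge the supremum to the linear span of the $g_w$, which makes it nonnegative. Since $2\mu\le b/2$, Lemma 4.5, applied conditionally on the observations, gives the bound $(11/b)^{4(D+2)}$.

For the empirical norm, let $T_w$ be half the log-likelihood ratio and condition on the design. Then $\mathbb E_we^{-T_w}=\exp(-\sum v^2(X_i)/8)$. Under $w_0$, the variable $4\sup_VT_w$ is bounded by a chi-square variable with at most $D+1$ degrees of freedom. The second expectation is therefore at most $2^{(D+1)/2}$. □

#### 4.3.4. End of the proof of Proposition 4.1

Regard $\Pi$ as a law on pairs $(\lambda,w)$. Let $\Lambda_w$ be the likelihood ratio of $w$ to $w_0$, and put $\Xi_\lambda=D_\lambda-\log\pi_\lambda$. Define

$$A_0=\int\Lambda_w\,d\Pi,\qquad A_1=\int e^{cnh^2(w,w_0)-T_w}\Lambda_w\,d\Pi,$$

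$$A_2=\sum_\lambda\pi_\lambda\exp\Big\{\sup_{V_\lambda}T_w-C(D_\lambda+1)\Big\},\qquad A_3=\int e^{a\Xi_\lambda}\Lambda_w\,d\Pi.$$

By Lemma 4.6 and Fubini's theorem, $\mathbb E_0A_1\le1$, $\mathbb E_0A_2\le1$ and $\mathbb E_0A_3=\Sigma$. For $w\in V_\lambda$ we have $T_w\le\log A_2+C+C\Xi_\lambda$. Two applications of Jensen's inequality under the posterior give

$$cn\int h^2(w,w_0)\,d\Pi(w\mid\text{data})\le\log\frac{A_1}{A_0}+\log A_2+C+\frac Ca\log\frac{A_3}{A_0}.$$

Taking expectations,

$$cn\mathcal R_n(w_0)\le C+\frac Ca\log\Sigma+\Big(1+\frac Ca\Big)\mathbb E_0(-\log A_0).$$

Restrict the integral $A_0$ to $E$ and use Jensen's inequality once more. This gives $\mathbb E_0(-\log A_0)\le-\log\Pi(E)+\sup_{w\in E}K_n(w_0,w)$. □

### 4.4. Proofs of Theorems 4.2 and 4.3

#### 4.4.1. Upper bounds

By (3.2), Proposition 4.1 applies to the law of $W$. Take for $E$ the set of functions described in Lemma 3.3. By (4.1), on this set

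$$K_n(w_0,w)\lesssim nR_n(w_0)+1\le\sum_{t=1}^nR_t(w_0)+1.$$

The uniform bound in Lemma 3.3 is needed only in density estimation. This proves Theorem 4.2(i).

Inserting Lemma 2.3, with $q=\ell\vee2$, gives Theorem 4.3(i). Using the set of Lemma 3.4 instead gives Theorem 4.3(ii).

#### 4.4.2. The lower bound for an individual function

We prove Theorem 4.2(ii). Fix finitely many levels $k\ne0$. For each of them and $1\le i\le\lceil J_k/4\rceil$, put $N_{k,i}=\lfloor\sqrt{J_k/i}\rfloor\ge1$. Since $\sum_{i\le I}i^{-1/2}\le2\sqrt I-1$,

$$\sum_iN_{k,i}\le\sqrt{J_k}\big(\sqrt{J_k+3}-1\big)\le J_k.$$

We can therefore choose disjoint groups of basis functions of level $k$, with sizes $N_{k,i}$. For a small constant $c\in(0,1)$ let

$$a_{k,i}^2=\min\big\{\theta^2_{k,(i)}(w_0),\ c\log(2N_{k,i})/n\big\},$$

and discard the groups with $a_{k,i}=0$.

Independently in each group, choose one basis function and one sign uniformly at random, and give that function the coefficient $\pm a_{k,i}$. All other coefficients are zero. Every resulting function $w$ satisfies $w\preceq w_0$, $\|w\|_\infty\lesssim L$ and $\int w=0$.

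On this finite family $h^2(w,w')\gtrsim\|w-w'\|_2^2$. In regression and classification this follows from the uniform bound and the regularity of the design. In density estimation the densities are bounded away from zero, so $h^2\gtrsim\|\log p_w-\log p_{w'}\|_2^2$. The last quantity is at least $\|w-w'\|_2^2$, because $w-w'$ is orthogonal to the constants.

Given an estimator $\hat w$, let $\tilde w$ be an $h$-nearest member of the family. Then $h(\tilde w,w)\le2h(\hat w,w)$, and so

$$h^2(\hat w,w)\gtrsim\sum_{k,i}a_{k,i}^2\,1\{\tilde w\text{ and }w\text{ differ in group }(k,i)\}.$$

Condition on the choices in all groups but one. There remain $N'=2N_{k,i}\ge2$ equally likely hypotheses. By (4.1), their pairwise divergences are at most $\frac13\log N'$ if $c$ is small enough. The same bound then holds for the mutual information. By Fano's inequality, the error probability $x$ of any decision rule satisfies

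$$-x\log x-(1-x)\log(1-x)+x\log N'\ge\tfrac23\log N',$$

which forces $x\ge1/10$. The Bayes risk, and hence the minimax risk, is thus at least a multiple of $\sum a_{k,i}^2$.

Now $\log(eJ_k/i)\le4\log(2N_{k,i})$, and the terms of $R_n(w_0)$ decrease in $i$. So $\sum_ia_{k,i}^2$ is at least $c/16$ times the contribution of level $k$ to $R_n(w_0)$. Level 0 contributes $O(1/n)$. Letting the chosen levels exhaust all $k\neq0$ proves part (ii).

A solid class contains $\{w:w\preceq w_0\}$ for each of its members $w_0$. So (i), (ii) and $\sum_{t\le n}1/t\lesssim\log n$ give the inequality in (iii).

If $r_n$ is regularly varying with index in $(-1,0]$, then $\sum_{t\le n}r_t\lesssim nr_n$ by Karamata's theorem, and $\log n=o(nr_n)$. This completes the proof of Theorem 4.2. □

#### 4.4.3. End of the proof of Theorem 4.3

It remains to prove part (iii). Take $q=\ell+2$. By Lemma 2.2 there is a set $\mathcal K$ of $N$ levels with $|k|=m$ and $\delta(k)\lesssim1$, where $N\asymp m^\nu$ if $\zeta>0$ and $N=1$ otherwise. Choose $m$ such that $2^{m/\gamma}N^{2/\vartheta}\asymp n$.

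Let $w_0$ have all coefficients equal to $cn^{-1/2}$ on these levels and zero elsewhere, for a small constant $c\in(0,1)$. Then

$$R_n(w_0)\asymp c^2N2^m/n\asymp c^2\varepsilon_n^2,\qquad\|w_0\|_*\lesssim N2^{-\rho m}\to0.$$

By Theorem 4.2(ii), it suffices to show that every $w\preceq w_0$ belongs to $\mathcal B$.

Let $k\in\mathcal K$ and let $k'$ be any level. Bound differences by derivatives, using (2.4), in the directions with $k_i'>k_i$, and by the uniform norm in the others. This gives

$$\omega_{k'}(\Delta_kw)_p\lesssim c\,2^{-\rho m}N^{-1/\vartheta}2^{-\ell\sum_i(k_i'-k_i)_+}.$$

Let $\eta=\min_{\alpha\in A}\min_i\min(\alpha_i,\ell-\alpha_i)\ge0$. Then $\sigma(k')-\ell\sum_i(k_i'-k_i)_+\le\sigma(k)-\eta\|k'-k\|_1$, and hence

$$2^{\sigma(k')}\omega_{k'}(w)_p\lesssim cN^{-1/\vartheta}\sum_{k\in\mathcal K}2^{-\eta\|k'-k\|_1}.$$

Under the first set of assumptions $\eta>0$, and Young's inequality bounds the $\ell_\vartheta$-norm in $k'$ by a multiple of $c$. Under the second, $N=1$ and $\vartheta=\infty$, and the same bound is immediate. For small $c$ we conclude that $w\in\mathcal B$. □
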